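\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\HH}{\mathcal H}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\dist}{\mathsf d}
\newcommand{\id}{\mathbf 1}
\newcommand{\Fb}{\bar F}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Robust distortion riskmetrics of nonlinear losses:\\ hidden supermodularity and a complexity dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Worst-case values of nonconvex distortion riskmetrics under Wasserstein ambiguity are well understood when the loss is linear in the risk factors, because the problem is then convex in the quantile function. We treat arbitrary loss functions, for which this convexity is lost. First, we show that the Wasserstein-penalized worst case is a supermodular maximization problem in a dual variable whenever the distortion function has one convex piece and finitely many concave pieces. This covers inverse-S-shaped and S-shaped distortions. Second, we solve this problem globally in polynomial time: exactly for finite instances, and to any additive accuracy $\delta$, in time polynomial in $1/\delta$, for bounded losses with a projection oracle. Third, we prove that the shape condition is sharp. Assume $\mathrm P\ne\mathrm{NP}$ and allow $r$ convex pieces and a fixed number of concave pieces. Then the penalized problem is exactly solvable in polynomial time if and only if $r\le1$, and the problem over a Wasserstein ball if and only if $r=0$.
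\end{abstract}

\section{Introduction}\label{sec:intro}

Many criteria used to evaluate a random loss weight its outcomes by rank. Examples are Value-at-Risk (VaR), Expected Shortfall (ES), inter-quantile ranges, and the dual utilities of \citet{Y87}. All of them are distortion riskmetrics \citep{WWW20}. The probability weighting observed in experiments is typically inverse-S-shaped \citep{TK92}, and the resulting riskmetric is neither convex nor concave.

When the probability model is uncertain, one evaluates the loss under the least favorable model near a benchmark. With the Wasserstein distance, this is done either by restricting models to a ball or by charging them for their distance. The second formulation goes back to the multiplier preferences of \citet{HS01}; see \citet{SND18} and \citet{BDT20} for transport penalties. For expected losses, the two formulations are dual to each other, and the theory of \citet{MK18}, \citet{BM19} and \citet{GK23} covers general loss functions. It also covers criteria that reduce to expectations, such as ES and VaR \citep[see][]{CKW24}.

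General distortion riskmetrics have been handled in dimension one. \citet{BPV24} combine a Wasserstein ball with moment constraints, and \citet{PWW25} give conditions for replacing a distortion by its concave envelope. \citet{LWW26} solve the problem for a Wasserstein ball alone and show that the replacement is rarely exact. \citet{LVB26} treat Bregman--Wasserstein balls. The Wasserstein results rest on two facts: the objective is linear in the quantile function, and a one-dimensional ball is a convex set of quantile functions. They extend to several risk factors when the ball projects exactly onto a one-dimensional ball, as it does for a linear portfolio. \citet{HLM25} characterize when such a reduction is available.

This leaves the problem of general loss functions, which \citet{LWW26} raise in their concluding remarks. It arises for options, recourse costs and support constraints. The attainable quantile functions then need not form a convex set, and the objective is not concave in the distribution. The closest results concern other ambiguity sets. \citet{JLH25} study inverse-S-shaped distortions under $\phi$-divergences, by reformulations of exponential size and convergent bounding algorithms, and \citet{LPST26} study moment sets. We know of no earlier polynomial-time method for such distortions and general losses under Wasserstein ambiguity. Table~\ref{tab:lit} summarizes the comparison.

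\begin{table}[t]
\centering\small
\caption{Related work on worst-case risk evaluation.}\label{tab:lit}
\begin{tabular}{@{}llll@{}}
\toprule
Literature & Ambiguity & Loss & Objective\\
\midrule
\citet{BM19} & transport cost & general & expectation\\
\citet{GK23} & Wasserstein & general & expectation, VaR\\
\citet{JLH25} & $\phi$-divergence & finitely many outcomes & rank-dependent utility\\
\citet{LWW26} & Wasserstein & linear & distortion riskmetrics\\
\citet{LVB26} & Bregman--Wasserstein & scalar risk & distortion riskmetrics\\
\midrule
This paper & Wasserstein & general & distortion riskmetrics\\
\bottomrule
\end{tabular}
\end{table}

The paper makes three contributions. First, Theorem~\ref{thm:super} identifies a structure that replaces convexity. Suppose that the distortion has one convex piece, and linearize that piece with a slope that depends on the loss level. Once the finitely many levels separating the pieces are fixed, the penalized worst-case value is a \emph{supermodular} function of the slopes. This holds for every bounded measurable loss, every benchmark and every transport cost.

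Second, Theorems~\ref{thm:exact} and~\ref{thm:approx} use this structure to find a globally worst distribution in polynomial time. The loss and the underlying space enter only through distances from the data points to level sets of the loss.

Third, Theorem~\ref{thm:hard} shows that the exact algorithm cannot be extended, unless $\mathrm P=\mathrm{NP}$. A second convex piece makes the problem NP-hard, and so does replacing the penalty by a ball. The result is the classification in Corollary~\ref{cor:dichotomy}. In particular, the two formulations, which are dual to each other for expectations and for linear losses, have different complexity for inverse-S-shaped distortions.

Several ingredients are classical. Dualizing the convex part of an objective is due to \citet{T78}. Exchange arguments based on flow decomposition belong to the theory of substitutes and complements in networks \citep{S62,GP81,GV85}. The link between submodularity in potentials and supermodularity in their increments underlies multimodularity \citep{M05}. For a purely convex distortion, the riskmetric is itself supermodular in the random loss, so the methods of \citet{L83} and \citet{B19} are available. The new point is that concave pieces, whose contribution is submodular, can be absorbed without destroying supermodularity.

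Section~\ref{sec:setup} states the problems. Section~\ref{sec:super} presents the structural result, Section~\ref{sec:alg} the algorithms, and Section~\ref{sec:hard} the hardness results. Section~\ref{sec:app} treats unbounded piecewise affine portfolios. Proofs are in the appendix.

\section{Preliminaries and problem setup}\label{sec:setup}

\subsection{Losses, distortion riskmetrics, and Wasserstein ambiguity}

Let $(\Xi,\dist)$ be a complete separable metric space, $P_0$ a Borel probability measure on $\Xi$, and $1\le p<\infty$. The transport cost of a model $Q$ is
\[
T(Q)=W_p^p(Q,P_0)=\inf\{\E\,\dist(X,Y)^p: X\sim P_0,\ Y\sim Q\}.
\]
The infimum is attained, and $T$ is convex. Write $\QQ=\{Q:T(Q)<\infty\}$.

A \emph{loss function} is a Borel map $\ell:\Xi\to\R$. Its survival function under $Q$ is $\Fb_Q(t)=Q(\ell>t)$. Let $\HH$ be the set of functions $h:[0,1]\to\R$ of bounded variation with $h(0)=0$. For $h\in\HH$, the \emph{distortion riskmetric} of $\ell$ under $Q$ is
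\[
\rho_h(Q)=\int_0^\infty h(\Fb_Q(t))\dd t+\int_{-\infty}^0\bigl[h(\Fb_Q(t))-h(1)\bigr]\dd t .
\]
Until Section~\ref{sec:app} the loss is bounded. A translation of $\ell$ changes $\rho_h$ by a constant, so we assume $0\le\ell\le M$. Then $\rho_h(Q)=\int_0^Mh(\Fb_Q(t))\dd t$. The Jordan decomposition of $h$ shows that changing $\ell$ uniformly by at most $\eta$ changes $\rho_h(Q)$ by at most $\eta\|h\|_{\mathrm{TV}}$, where $\|h\|_{\mathrm{TV}}$ is the total variation.

\subsection{The constrained and the penalized problem}

For $\varepsilon,\lambda>0$, define
\begin{equation}\label{eq:problems}
S_h(\varepsilon)=\sup\{\rho_h(Q):T(Q)\le\varepsilon^p\},
\qquad
\Pi_h(\lambda)=\sup_{Q\in\QQ}\{\rho_h(Q)-\lambda T(Q)\}.
\end{equation}
The penalized value is the smallest constant for which $\rho_h(Q)\le\Pi_h(\lambda)+\lambda T(Q)$ holds for all models $Q$. For $\Xi=\R$ and $\ell(x)=x$, it is the inner problem solved by isotonic regression in \citet[Proposition~2]{LWW26}.

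\subsection{Shapes of distortion functions}

Let $\HH_{r,k}$ be the set of $h\in\HH$ of the form
\begin{equation}\label{eq:pieces}
h(u)=\max\{h_\nu(u):u\in I_\nu\},\qquad I_\nu=[u_{\nu-1},u_\nu],\quad 0=u_0<\dots<u_q=1,
\end{equation}
where each \emph{piece} $h_\nu$ is continuous on $I_\nu$, and the pieces can be divided into at most $r$ convex ones and at most $k$ concave ones. The maximum matters only at the junctions, where it makes $h$ upper semicontinuous. Jumps and kinks of either sign are allowed there, and $h$ need not be monotone. A piece may consist of arbitrarily many linear segments.

\begin{example}
ES and the Gini deviation have distortions in $\HH_{0,1}$. Upper VaR and Range VaR have distortions in $\HH_{0,2}$, and the inter-quantile range has one in $\HH_{0,3}$. A continuous distortion that is inverse-S-shaped (concave, then convex) or S-shaped (convex, then concave) lies in $\HH_{1,1}$. These two shapes are exchanged by $h\mapsto-h$, so results for $\HH_{1,1}$ cover their best cases as well.
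\end{example}

\section{Worst-case distortion riskmetrics by supermodularity}\label{sec:super}

A convex piece of $h$ gains when two survival functions are moved apart, and a concave piece gains when they are moved together. The following lemma does both at once, at no additional transport cost.

\begin{lemma}[Uncrossing]\label{lem:uncross}
Let $Q,Q'\in\QQ$ and $\alpha<\beta$. There exist $Q^+,Q^-\in\QQ$ such that
\begin{enumerate}
\item[(a)] $Q^++Q^-=Q+Q'$ and $T(Q^+)+T(Q^-)\le T(Q)+T(Q')$;
\item[(b)] $\Fb_{Q^+}(t)\ge\Fb_Q(t)\vee\Fb_{Q'}(t)$ for $\alpha\le t<\beta$;
\item[(c)] $Q^+(A)$ and $Q^-(A)$ lie between $Q(A)$ and $Q'(A)$ whenever $A=\{\ell\ge\beta\}$, or $A=\{\ell>t\}$ with $t\le\alpha$ or $t\ge\beta$.
\end{enumerate}
\end{lemma}

Fix $h\in\HH_{1,k}$. A vector $\tau$ with $M=\tau_0\ge\tau_1\ge\dots\ge\tau_q=0$ assigns the loss levels in $[\tau_\nu,\tau_{\nu-1})$ to the piece $h_\nu$. The models compatible with this assignment form the convex set
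\[
\QQ_\tau=\{Q\in\QQ:\Fb_Q(t)\in I_\nu\text{ for all }t\in[\tau_\nu,\tau_{\nu-1})\text{ and all }\nu\}.
\]
The vector $\tau$ has at most $k$ free coordinates. Let $h_o$ be the convex piece, write $[\alpha,\beta)=[\tau_o,\tau_{o-1})$, and let $g(\sigma)=\max_{u\in I_o}\{\sigma u-h_o(u)\}$. If there is no convex piece, $[\alpha,\beta)$ is taken to be empty. For a bounded Borel \emph{slope function} $s:[\alpha,\beta)\to\R$, define
\begin{equation}\label{eq:J}
J_\tau(s)=\sup_{Q\in\QQ_\tau}\left\{\sum_{\nu\ne o}\int_{\tau_\nu}^{\tau_{\nu-1}}h_\nu(\Fb_Q(t))\dd t+\int_\alpha^\beta\bigl[s(t)\Fb_Q(t)-g(s(t))\bigr]\dd t-\lambda T(Q)\right\},
\end{equation}
with $\sup\emptyset=-\infty$. The expression in braces is concave in $Q$, so evaluating $J_\tau(s)$ is a convex optimization problem.

\begin{theorem}\label{thm:super}
Let $h\in\HH_{1,k}$ and $\lambda>0$, and let $\ell:\Xi\to[0,M]$ be Borel.
\begin{enumerate}
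\item[(i)] We have $\Pi_h(\lambda)=\sup_\tau\sup_sJ_\tau(s)$.
\item[(ii)] For every $\tau$, the function $J_\tau$ is supermodular:
\[
J_\tau(s\vee s')+J_\tau(s\wedge s')\ge J_\tau(s)+J_\tau(s').
\]
\item[(iii)] Suppose that $h$ is continuous and $h_o$ is strictly convex. If $Q,Q'\in\QQ_\tau$ attain $\Pi_h(\lambda)$, then it is also attained by two models whose survival functions on $[\alpha,\beta)$ are $\Fb_Q\vee\Fb_{Q'}$ and $\Fb_Q\wedge\Fb_{Q'}$.
\end{enumerate}
\end{theorem}

Part (i) alone gives no efficient method, since $J_\tau$ need not be concave and $s$ has one coordinate for each loss level. Part (ii) is what permits global maximization.

\begin{remark}[Other discrepancies]\label{rem:other}
The proofs do not use the metric structure of the cost. They apply unchanged if $P_0$ lives on another Polish space $\Xi_0$ and $\dist^p$ is replaced by any lower semicontinuous cost $\Xi_0\times\Xi\to[0,\infty]$. This includes Bregman costs, and $W_\infty$ balls through a cost with values in $\{0,\infty\}$. They also apply if $T$ is a $\phi$-divergence. In that case, couple $Q$ and $Q'$ maximally in the proof of Lemma~\ref{lem:uncross}. The densities of $Q^\pm$ then lie between those of $Q$ and $Q'$ and have the same sum, so convexity of $\phi$ gives (a).
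\end{remark}

\section{Worst-case values in polynomial time}\label{sec:alg}

\subsection{Exact evaluation of finite instances}

Suppose that $P_0=\sum_{i=1}^n\pi_i\delta_{x_i}$ and that $\ell$ takes the values $0=t_0<\dots<t_m=M$. Let $c_{ij}=\min\{\dist(x_i,\xi)^p:\ell(\xi)=t_j\}$, assuming that the minima exist. A \emph{plan} is a matrix $y\ge0$ with $\sum_jy_{ij}=\pi_i$. Put
\[
z_j(y)=\sum_i\sum_{l\ge j}y_{il},\qquad R(y)=\sum_{j=1}^m(t_j-t_{j-1})h(z_j(y)),\qquad C(y)=\sum_{i,j}c_{ij}y_{ij}.
\]
Sending the mass $y_{ij}$ from $x_i$ to a nearest point with loss $t_j$ shows that
\begin{equation}\label{eq:finite}
S_h(\varepsilon)=\max\{R(y):C(y)\le\varepsilon^p\},\qquad\Pi_h(\lambda)=\max_y\{R(y)-\lambda C(y)\}.
\end{equation}
A \emph{finite instance} consists of the weights, levels and costs, the number $\varepsilon^p$ or $\lambda$, and a representation \eqref{eq:pieces} with piecewise linear pieces. All data are rational and written in binary. We allow any nonnegative cost matrix, including infinite entries that forbid a move, provided that each row has a finite entry.

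\begin{theorem}\label{thm:exact}
Fix $k\ge0$ and consider finite instances.
\begin{enumerate}
\item[(i)] For $h\in\HH_{1,k}$, the value $\Pi_h(\lambda)$ and an optimal plan can be computed in polynomial time.
\item[(ii)] For $h\in\HH_{0,k}$, the same holds for $S_h(\varepsilon)$.
\end{enumerate}
\end{theorem}

Part (ii) is an enumeration of linear programs. In part (i), each of at most $(m+1)^k$ vectors $\tau$ requires one supermodular maximization. Since the Lov\'asz extension of a supermodular function is concave and has the same maximum \citep{L83}, this provides an exact convexification. Replacing $h$ by its concave envelope, in contrast, is exact for a linear loss and $p>1$ only if the benchmark quantile is flat on prescribed intervals \citep[Theorem~1]{LWW26}.

\subsection{General losses and benchmarks}

Call $h\in\HH_{1,k}$ \emph{effective} if a rational piecewise linear $\tilde h\in\HH_{1,k}$ with $\|h-\tilde h\|_\infty\le\eta$ can be produced in time polynomial in $1/\eta$. This holds if $h$ is H\"older continuous and its values and junctions can be computed to accuracy $\eta$ in such time. It suffices to evaluate $h$ on a fine grid and take a convex or concave hull on each piece.

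We access the loss through a \emph{projection oracle}. Given an atom $x_i$, an interval $A$ and a tolerance $\zeta>0$, it either reports that $\{\ell\in A\}$ is empty, or returns a point $\xi$ with $\ell(\xi)\in A$ and a rational number $c$ with
\[
\dist(x_i,\xi)^p\le c\le\inf\{\dist(x_i,\xi')^p:\ell(\xi')\in A\}+\zeta .
\]

\begin{theorem}\label{thm:approx}
Fix an effective $h\in\HH_{1,k}$. Let $P_0$ consist of $n$ atoms with rational weights, let $\ell:\Xi\to[0,M]$ be Borel with $M\in\mathbb N$, and let $\lambda>0$ and $\delta\in(0,1)$ be rational. One can compute $\Pi_h(\lambda)$ within $\delta$, together with a finitely supported $Q$ such that
\begin{equation}\label{eq:nearopt}
\rho_h(Q)-\lambda T(Q)\ge\Pi_h(\lambda)-\delta .
\end{equation}
This takes $O(nM/\delta)$ oracle calls, and time polynomial in $M$, $1/\delta$ and the encoding length of the data and oracle answers. If $h$ is increasing, the oracle is needed only for half-lines $A=[t,\infty)$.
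\end{theorem}

For comparison, a $C^2$ distortion can be approximated within $\delta$ by $O(\delta^{-1/2})$ linear pieces. Enumerating their positions, as in Theorem~\ref{thm:exact}(ii), takes $\exp(O(\delta^{-1/2}\log(1/\delta)))$ linear programs for fixed $M$. Supermodularity removes this exponential dependence.

A general benchmark can be replaced by a sample whose size does not depend on $\Xi$.

\begin{proposition}\label{prop:sample}
Let $h\in\HH$ be H\"older continuous. There is a polynomial $N_h$ with the following property. For any $P_0$, any Borel $\ell:\Xi\to[0,M]$, and any $\lambda>0$ and $\delta,\zeta\in(0,1)$, let $P_n$ be the empirical distribution of $n\ge N_h(M,1/\delta)\log(2/\zeta)$ independent draws from $P_0$. With probability at least $1-\zeta$, the values of $\Pi_h(\lambda)$ for the benchmarks $P_0$ and $P_n$ differ by at most $\delta$.
\end{proposition}

\subsection{Consequences for Wasserstein balls}

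Let $h^*$ be the concave envelope of $h$, and let $D_h(\varepsilon)=\inf_{\lambda>0}\{\lambda\varepsilon^p+\Pi_h(\lambda)\}$.

\begin{proposition}\label{prop:ball}
Let $h\in\HH$, and let $\ell:\Xi\to[0,M]$ be Borel.
\begin{enumerate}
\item[(i)] For every $\varepsilon>0$, we have $S_h(\varepsilon)\le D_h(\varepsilon)\le S_{h^*}(\varepsilon)$.
\item[(ii)] If $Q$ satisfies \eqref{eq:nearopt} and $\varepsilon=W_p(Q,P_0)$, then $\rho_h(Q)\le S_h(\varepsilon)\le D_h(\varepsilon)\le\rho_h(Q)+\delta$.
\item[(iii)] The value $D_h(\varepsilon)$ is determined within $\delta$ by $\lceil2M\|h\|_\infty/\delta\rceil+1$ values of $\Pi_h$.
\end{enumerate}
\end{proposition}

Thus Theorem~\ref{thm:approx} yields an efficiently computable bound for every ball, and this bound is never worse than direct convexification. Each model that the algorithm returns is also globally $\delta$-optimal in the ball on whose boundary it lies. Some radii may be skipped as $\lambda$ varies, and the next section shows that a prescribed radius is harder to handle.

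\section{Limits of tractability}\label{sec:hard}

\begin{theorem}\label{thm:hard}
Fix an integer $p\ge1$. The following statements hold even for finite instances in which $\Xi$ is a finite subset of $\R$ with the usual distance, and $h$ is continuous and increasing with $h(1)=1$.
\begin{enumerate}
\item[(i)] Computing $S_h(\varepsilon)$ is NP-hard for $h\in\HH_{1,0}$, even if $P_0$ has equal weights.
\item[(ii)] Computing $\Pi_h(\lambda)$ is NP-hard for $h\in\HH_{2,0}$.
\item[(iii)] Suppose that the number of pieces is unrestricted. Unless $\mathrm P=\mathrm{NP}$, no algorithm computes $\Pi_h(1)$ within $\delta$ in time polynomial in $M$, $1/\delta$ and the input length, even if $h$ is $2$-Lipschitz and $P_0$ has equal weights.
\end{enumerate}
\end{theorem}

The classes $\HH_{r,k}$ increase with both indices. Theorems~\ref{thm:exact} and~\ref{thm:hard} therefore cover all cases.

\begin{corollary}\label{cor:dichotomy}
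For fixed $r$ and $k$, exact evaluation of finite instances with $h\in\HH_{r,k}$ has the following complexity.
\begin{center}\upshape
\begin{tabular}{@{}lccc@{}}
\toprule
 & $r=0$ & $r=1$ & $r\ge2$\\
\midrule
Wasserstein penalty, $\Pi_h(\lambda)$ & polynomial & polynomial & NP-hard\\
Wasserstein ball, $S_h(\varepsilon)$ & polynomial & NP-hard & NP-hard\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

The two boundaries have a common cause. In the proof of Theorem~\ref{thm:hard}(ii), a concave kink between two convex pieces prescribes the total mass moved across it. It thus plays the role that the transport budget plays in part (i).

\section{Application to nonlinear portfolios}\label{sec:app}

Let $\Xi=\R^d$ with the Euclidean distance, and consider
\begin{equation}\label{eq:pa}
\ell(x)=\max_{1\le l\le K}\{a_l^\top x+b_l\}.
\end{equation}
Examples are a linear portfolio combined with a written basket or best-of option, and a newsvendor cost. The set $\{\ell\ge t\}$ is a union of half-spaces, so the projection oracle is explicit:
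\begin{equation}\label{eq:pacost}
\inf_{\ell(\xi)\ge t}\|x_i-\xi\|^p=\min_{1\le l\le K}\left(\frac{(t-a_l^\top x_i-b_l)_+}{\|a_l\|}\right)^p,
\end{equation}
where $0/0=0$ and $x/0=\infty$ for $x>0$. The loss may be unbounded, but the penalty controls its tails.

\begin{proposition}\label{prop:app}
Fix an integer $p\ge2$ and an increasing effective $h\in\HH_{1,k}$ that is H\"older continuous with exponent $\gamma\in(1/p,1]$. Let $\ell$ be given by \eqref{eq:pa}, let $P_0=\sum_{i=1}^n\pi_i\delta_{x_i}$, and let all data be rational. Then $\Pi_h(\lambda)$ is finite. Its value within $\delta\in(0,1)$, and a model satisfying \eqref{eq:nearopt}, can be computed in time polynomial in the input length, $1/\delta$, $1/\lambda$, $\max_l\|a_l\|$ and $\max_i|\ell(x_i)|$.
\end{proposition}

In particular, the running time is polynomial in the number of risk factors. For a bounded maximum of $K$ concave functions on a convex support, as in \citet{MK18}, Theorem~\ref{thm:approx} applies directly. When $h$ is increasing, each oracle call then consists of $K$ convex projection problems.

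\section{Concluding remarks}

For linear losses, the shape of the distortion is no obstacle to worst-case evaluation. For general losses, the number of convex pieces decides the complexity. Piecewise concave criteria can be evaluated exactly over a ball. Inverse-S-shaped criteria can be evaluated under a penalty, which also bounds the risk over every ball.

Two questions are not settled here. The reductions in Theorem~\ref{thm:hard}(i) and (ii) use exponentially large numbers. They do not exclude an approximation in time polynomial in $1/\delta$ for a ball, or for a fixed number of convex pieces. Moreover, we have studied the worst case of a given position. Minimizing it over positions is a separate and generally nonconvex problem.

\appendix
\section{Proofs and auxiliary results}

\subsection{Proofs for Section~\ref{sec:super}}

\begin{proof}[Proof of Lemma~\ref{lem:uncross}]
By the gluing lemma, there are random elements $X\sim P_0$, $Y\sim Q$ and $Y'\sim Q'$ such that $(X,Y)$ and $(X,Y')$ are optimal couplings. For a random variable $\theta$ with values in $[0,1]$, define
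\[
Q^+(A)=\E[\theta\id_A(Y)+(1-\theta)\id_A(Y')],\qquad Q^-(A)=\E[(1-\theta)\id_A(Y)+\theta\id_A(Y')].
\]
These are the laws obtained by exchanging $Y$ and $Y'$ with conditional probability $1-\theta$. An exchange preserves $\dist(X,Y)^p+\dist(X,Y')^p$, so (a) holds for every $\theta$.

For a half-line $H$ unbounded above, put $G_H=\id_H(\ell(Y))-\id_H(\ell(Y'))$. Then
\[
\Delta_H:=\E G_H=Q(\ell\in H)-Q'(\ell\in H),\qquad \E[\theta G_H]=Q^+(\ell\in H)-Q'(\ell\in H).
\]
By (a), it suffices to prove (c) for $Q^+$. Hence we need $\theta$ such that
\begin{align}
&\E[\theta G_H]\ge\Delta_H\vee0&&\text{for }H=(t,\infty),\ \alpha\le t<\beta,\label{eq:inner}\\
&\E[\theta G_H]\text{ lies between $0$ and }\Delta_H&&\text{for }H=[\beta,\infty)\text{ and }H=(t,\infty),\ t\notin(\alpha,\beta).\label{eq:outer}
\end{align}
Each condition defines a closed subset of the weak$^*$ compact set $\{\theta\in L^\infty:0\le\theta\le1\}$. It is therefore enough to satisfy finitely many of them. If none is of type \eqref{eq:inner}, take $\theta=0$.

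Otherwise, list the half-lines of the chosen conditions as $H_1\supseteq\dots\supseteq H_m$. If $(\alpha,\infty)$ occurs in both types, list it twice, with type \eqref{eq:outer} first. The conditions of type \eqref{eq:inner} then have consecutive indices $B=\{j_1+1,\dots,j_2\}$. Write $G_j$ and $\Delta_j$ for $G_{H_j}$ and $\Delta_{H_j}$. Let $N=\sum_j\id_{H_j}(\ell(Y))$ and $N'=\sum_j\id_{H_j}(\ell(Y'))$, so that $G_j=\id_{\{N\ge j\}}-\id_{\{N'\ge j\}}$.

We build a flow on the nodes $0,\dots,m$. For $u\ne v$, a \emph{transport arc} from $u$ to $v$ carries $\mu_{uv}=\p(N'=u,N=v)$. For each $j$ with $\Delta_j\ne0$, a \emph{return arc} carries $|\Delta_j|$. It goes from $j$ to $j-1$ if $\Delta_j>0$, and from $j-1$ to $j$ otherwise. The transport arcs carry the net amount $\Delta_j$ into $\{j,\dots,m\}$, and the $j$th return arc carries it back. Thus flow is conserved at every node.

Delete the return arcs with $j\in B$. Flow is still conserved outside $\{j_1,\dots,j_2\}$. By flow decomposition, the remaining flow is a sum, with weights $w_\Gamma>0$, of directed cycles and directed paths $\Gamma$, and every path has both endpoints in $\{j_1,\dots,j_2\}$. Call $\Gamma$ \emph{rising} if it is a path whose last node is larger than its first. Let $\mu^+_{uv}\le\mu_{uv}$ be the flow of the rising paths on the transport arc from $u$ to $v$. Set $\theta=\mu^+_{uv}/\mu_{uv}$ on $\{N'=u,N=v\}$ when $u\ne v$ and $\mu_{uv}>0$, and set $\theta=0$ elsewhere.

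Let $\chi_j(\Gamma)$ be the number of transport arcs of $\Gamma$ that enter $\{j,\dots,m\}$, minus the number that leave it. Then
\[
\E[\theta G_j]=\sum_{\Gamma\text{ rising}}w_\Gamma\chi_j(\Gamma),\qquad\Delta_j=\sum_\Gamma w_\Gamma\chi_j(\Gamma).
\]
If $j\in B$, only transport arcs cross the boundary of $\{j,\dots,m\}$. Hence $\chi_j(\Gamma)=0$ for a cycle, and $\chi_j(\Gamma)=\id_{\{v\ge j\}}-\id_{\{u\ge j\}}$ for a path from $u$ to $v$. This is nonnegative if $\Gamma$ is rising and nonpositive otherwise, which gives \eqref{eq:inner}.

If $j\notin B$, both endpoints of every path lie on the same side of that boundary. The transport arcs of $\Gamma$ must then compensate its use of the $j$th return arc, so $\chi_j(\Gamma)$ is zero or has the sign of $\Delta_j$. A partial sum of such terms lies between $0$ and the full sum, which gives \eqref{eq:outer}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:super}]
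Write $L_\tau(Q,s)$ for the expression in braces in \eqref{eq:J}.

(i) We have $h_\nu\le h$ on $I_\nu$, and $\sigma u-g(\sigma)\le h_o(u)$ on $I_o$. Therefore
\begin{equation}\label{eq:minor}
L_\tau(Q,s)\le\rho_h(Q)-\lambda T(Q),\qquad Q\in\QQ_\tau,
\end{equation}
and $J_\tau(s)\le\Pi_h(\lambda)$.

Conversely, fix $Q\in\QQ$. Let $\nu(u)$ be the smallest index attaining the maximum in \eqref{eq:pieces}. It is increasing in $u$, so $t\mapsto\nu(\Fb_Q(t))$ is decreasing. Choose $\tau$ so that this index equals $\nu$ on $(\tau_\nu,\tau_{\nu-1})$. Right continuity of $\Fb_Q$ gives $Q\in\QQ_\tau$, and
\[
\rho_h(Q)=\sum_\nu\int_{\tau_\nu}^{\tau_{\nu-1}}h_\nu(\Fb_Q(t))\dd t.
\]
As $K\to\infty$, the functions $u\mapsto\max_{|\sigma|\le K}\{\sigma u-g(\sigma)\}$ increase to $h_o$ on $I_o$, uniformly by Dini's theorem. The smallest maximizing $\sigma$ is increasing in $u$. Evaluating it at $u=\Fb_Q(t)$ defines a bounded Borel function $s_K$, and $L_\tau(Q,s_K)\to\rho_h(Q)-\lambda T(Q)$. This proves (i).

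(ii) We may assume that $\alpha<\beta$ and $\QQ_\tau\ne\emptyset$. Take $Q,Q'\in\QQ_\tau$, and let $Q^\pm$ be given by Lemma~\ref{lem:uncross}. Denote the four survival functions by $\Fb,\Fb',\Fb^+,\Fb^-$.

We first check that $Q^\pm\in\QQ_\tau$. Outside $[\alpha,\beta)$, the required inclusions follow from (c), because each $I_\nu$ is an interval. For $t\in[\alpha,\beta)$, (c) gives
\[
\Fb(\beta-)\wedge\Fb'(\beta-)\le Q^\pm(\ell\ge\beta)\le\Fb^\pm(t)\le\Fb^\pm(\alpha)\le\Fb(\alpha)\vee\Fb'(\alpha),
\]
and both outer terms lie in $I_o$.

For $\nu\ne o$, concavity together with (a) and (c) gives
\begin{equation}\label{eq:concavegain}
h_\nu(\Fb^+)+h_\nu(\Fb^-)\ge h_\nu(\Fb)+h_\nu(\Fb')\qquad\text{on }[\tau_\nu,\tau_{\nu-1}).
\end{equation}
At a point of $[\alpha,\beta)$ where $s\ge s'$, (a) and (b) give
\[
(s\vee s')\Fb^++(s\wedge s')\Fb^--s\Fb-s'\Fb'=(s-s')(\Fb^+-\Fb)\ge0 .
\]
The case $s<s'$ is symmetric. Also $g(s\vee s')+g(s\wedge s')=g(s)+g(s')$. Integrating these relations and using the cost inequality in (a), we obtain
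\[
L_\tau(Q^+,s\vee s')+L_\tau(Q^-,s\wedge s')\ge L_\tau(Q,s)+L_\tau(Q',s').
\]
The left side is at most $J_\tau(s\vee s')+J_\tau(s\wedge s')$. Taking the supremum over $Q$ and $Q'$ proves (ii).

(iii) Continuity gives $h=h_\nu$ on $I_\nu$. On $[\alpha,\beta)$, (a), (b) and strict convexity give $h(\Fb^+)+h(\Fb^-)\ge h(\Fb)+h(\Fb')$, with strict inequality wherever $\Fb^+>\Fb\vee\Fb'$. By \eqref{eq:concavegain} and (a), the objective values of $Q^+$ and $Q^-$ have sum at least $2\Pi_h(\lambda)$. Hence both are optimal, and $\Fb^+=\Fb\vee\Fb'$ almost everywhere on $[\alpha,\beta)$. Right continuity extends this to all of $[\alpha,\beta)$, and (a) gives $\Fb^-=\Fb\wedge\Fb'$ there.
\end{proof}

\subsection{Results and proofs for Section~\ref{sec:alg}}

We use the following form of submodular function minimization. A product of finite chains is a lattice of sets, once each point is identified with the set of chain elements that lie at or below its coordinates.

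\begin{lemma}[{\citealp[Chapter~10]{GLS88}; \citealp{S00}}]\label{lem:sfm}
A rational-valued supermodular function on a product of finite chains, given by an evaluation oracle, can be maximized in oracle time polynomial in the total length of the chains and the encoding length of its values.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
(i) Problem \eqref{eq:finite} is the case $\Xi_0=\{1,\dots,n\}$, $\Xi=\{t_0,\dots,t_m\}$, $\ell(t)=t$ of Remark~\ref{rem:other}. Every survival function is constant on each interval $[t_{j-1},t_j)$. Thus the vector $\tau$ constructed in the proof of Theorem~\ref{thm:super}(i) has its coordinates in $\{t_0,\dots,t_m\}$. There are at most $(m+1)^k$ such vectors.

Let $\Sigma$ be the finite set of slopes of $h_o$. Then $h_o(u)=\max_{\sigma\in\Sigma}\{\sigma u-g(\sigma)\}$ on $I_o$. Consequently, Theorem~\ref{thm:super}(i) remains valid when $s$ is restricted to functions with values in $\Sigma$ that are constant on each $[t_{j-1},t_j)$. These functions form a product of at most $m$ chains of length $|\Sigma|$, on which $J_\tau$ is supermodular by Theorem~\ref{thm:super}(ii).

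For such $\tau$ and $s$, the value $J_\tau(s)$ is the maximum of a concave piecewise linear function of the plan, subject to linear constraints $z_j(y)\in I_\nu$. This is a linear program of polynomial size. Discard the vectors $\tau$ for which it is infeasible, apply Lemma~\ref{lem:sfm} to the others, and keep the best pair $(\tau,s)$. Its value is $\Pi_h(\lambda)$. By \eqref{eq:minor}, an optimal plan for its linear program is optimal in \eqref{eq:finite}.

(ii) Here there is no slope function. For each of the same vectors $\tau$, maximize the sum of the concave terms in \eqref{eq:J}, subject to the constraints $z_j(y)\in I_\nu$ and $C(y)\le\varepsilon^p$. This sum never exceeds $R(y)$, and for each plan it equals $R(y)$ for some $\tau$. The best of these linear programs therefore gives $S_h(\varepsilon)$ and an optimal plan.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
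Fix an integer $V\ge\|h\|_{\mathrm{TV}}\vee1$. Put $\eta=1/\lceil4V/\delta\rceil$, $t_j=j\eta$ and $A_j=[t_j,t_j+\eta)$ for $0\le j\le M/\eta$. Call the oracle for each pair $(x_i,A_j)$ with tolerance $\delta/(4\lambda)$. Denote its answer by $(\xi_{ij},c_{ij})$, and set $c_{ij}=\infty$ if $\{\ell\in A_j\}$ is empty. Choose a piecewise linear $\tilde h\in\HH_{1,k}$ within $\delta/(8M)$ of $h$. Solve the resulting finite instance by Theorem~\ref{thm:exact}(i). Let $\tilde R$ be its risk function and $\tilde\Pi$ its value.

Given $Q\in\QQ$ and an optimal coupling $(X,Y)$, let $y_{ij}=\p(X=x_i,\ell(Y)\in A_j)$. Then $\tilde R(y)\ge\rho_h(Q)-\eta V-\delta/8$ and $\lambda C(y)\le\lambda T(Q)+\delta/4$. Hence $\tilde\Pi\ge\Pi_h(\lambda)-5\delta/8$.

Conversely, let $y$ be an optimal plan and put $Q=\sum_{i,j}y_{ij}\delta_{\xi_{ij}}$. Then $T(Q)\le C(y)$ and $\rho_h(Q)\ge\tilde R(y)-3\delta/8$. Thus
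\[
\Pi_h(\lambda)\ge\rho_h(Q)-\lambda T(Q)\ge\tilde\Pi-3\delta/8\ge\Pi_h(\lambda)-\delta .
\]
If $h$ is increasing, call the oracle with $[t_j,\infty)$ in place of $A_j$. The first estimate persists because the infimum costs can only decrease. The second persists because $\ell(\xi_{ij})\ge t_j$ and $\rho_h$ is monotone in the loss.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sample}]
Round $\ell$ to $m+1$ levels, and replace $h$ by a $K$-Lipschitz interpolant. With $m$ and $K$ polynomial in $M$ and $1/\delta$, this changes each of the two values by at most $\delta/4$. Let $j(\xi)$ be the index of the level of $\xi$, and let $v(Q)$ be the vector of level probabilities under $Q$. Then $\rho_h(Q)=G(v(Q))$, where $G$ is $\Lambda$-Lipschitz on the probability simplex for the $\ell^1$ norm and $\Lambda=KM$.

For a benchmark $P$, the Lipschitz property and the minimax theorem show that the penalized value equals
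\begin{align*}
&\sup_v\sup_Q\bigl\{G(v)-\Lambda\|v-v(Q)\|_1-\lambda W_p^p(Q,P)\bigr\}\\
&\qquad=\sup_v\min_{\|\varphi\|_\infty\le\Lambda}\Bigl\{G(v)-\varphi^\top v+\sup_Q\bigl[\varphi^\top v(Q)-\lambda W_p^p(Q,P)\bigr]\Bigr\}.
\end{align*}
The minimax theorem applies because the expression is concave in $Q$ and affine in $\varphi$, which ranges over a compact cube. The last supremum equals $\E_Pf_\varphi$, where $f_\varphi(x)=\sup_\xi\{\varphi_{j(\xi)}-\lambda\dist(x,\xi)^p\}$. Indeed, it is at most this expectation, and nearly optimal points $\xi$ can be selected measurably from countable dense subsets of the level sets.

The values for $P_0$ and $P_n$ therefore differ by at most $\sup_\varphi|\E_{P_0}f_\varphi-\E_{P_n}f_\varphi|$. We have $|f_\varphi|\le\Lambda$ and $|f_\varphi-f_{\varphi'}|\le\|\varphi-\varphi'\|_\infty$. Take a $\delta/8$-net of the cube with at most $(1+8\Lambda/\delta)^{m+1}$ points. By Hoeffding's inequality, the supremum exceeds $\delta/2$ with probability at most $2(1+8\Lambda/\delta)^{m+1}\exp(-n\delta^2/(32\Lambda^2))$. The claim follows.
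\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ball}]
The bound $S_h\le D_h$ and part (ii) follow directly from the definitions. Since $\rho_{h^*}$ is concave in $Q$ and $T$ is convex, the bounded increasing function $f(b)=S_{h^*}(b^{1/p})$ is concave. Let $\lambda_0\ge0$ be a supergradient at $\varepsilon^p$. For $\lambda>\lambda_0$,
\[
\Pi_h(\lambda)\le\sup_{b\ge0}\{f(b)-\lambda_0b\}=f(\varepsilon^p)-\lambda_0\varepsilon^p .
\]
Letting $\lambda\downarrow\lambda_0$ completes (i).

For (iii), use $\lambda_l=l\delta/\varepsilon^p$ for $1\le l\le\lceil2M\|h\|_\infty/\delta\rceil+1$. Since $|\Pi_h|\le M\|h\|_\infty$, no multiplier beyond this grid improves on $\lambda_1$. Since $\Pi_h$ is decreasing, rounding any other multiplier up to the grid increases $\lambda\varepsilon^p+\Pi_h(\lambda)$ by at most $\delta$.
\end{proof}

\subsection{Results and proofs for Section~\ref{sec:hard}}

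A \emph{menu instance} is a finite instance with continuous $h$ in which each atom has a \emph{home} level of cost zero and possibly some \emph{options} of positive finite cost. All other levels are forbidden. Such instances can be placed on the line.

\begin{lemma}\label{lem:line}
Consider a menu instance with $K$-Lipschitz $h$, and let $V$ be its constrained or penalized value. Given $\eta\in(0,1)$, one can construct an instance on a finite subset of $\R$, with the same $h$ and weights, whose value $V'$ satisfies $V\le V'\le V+2KM\eta$. The construction takes time polynomial in the input length and $\log(1/\eta)$.
\end{lemma}

\begin{proof}
For each option $j$ of atom $i$, choose a rational $d_{ij}>0$ with $(1-\eta)c_{ij}\le d_{ij}^p\le c_{ij}$, using distinct numbers for fixed $i$. The $i$th \emph{cluster} consists of a point $x_i$, whose loss is the home level, and the points $x_i+d_{ij}$, whose losses are $t_j$. Let $b=\varepsilon^p$ in the constrained problem and $b=KM/\lambda$ in the penalized problem. Place the clusters at mutual distance at least $1\vee(b/\eta)$.

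Every menu plan can be carried out on the line with the same risk and no larger cost, so $V'\ge V$. Conversely, take an optimal transport on the line. Its cost is at most $b$; in the penalized case this is because the risks of two models differ by at most $KM$. Hence the mass moved between clusters is at most $\eta$. Return this mass to its origin, along with a fraction $\eta$ of all other moved mass. The result is a menu plan whose cost is at most that of the original transport. Its risk differs by at most $2KM\eta$.
\end{proof}

The value of a menu instance is the value of a linear program of polynomial size, obtained by fixing the segment of $h$ that contains each $z_j$ at an optimal plan. If it is below a rational target, it is therefore below it by at least $2^{-L}$, for a computable $L$ polynomial in the lengths of the input and the target. By Lemma~\ref{lem:line}, it suffices to prove parts (i) and (ii) of Theorem~\ref{thm:hard} for menu instances. The normalization $h(1)=1$ is obtained by dividing $h$ and $\lambda$ by $h(1)$. We reduce from three NP-complete problems listed in \citet{GJ79}.

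\begin{proof}[Proof of Theorem~\ref{thm:hard}(i)]
Let $a_1,\dots,a_N$ and $b$ be the positive integers of a \textsc{Subset Sum} instance. Let $h$ interpolate $u^2$ linearly at the multiples of $1/(2N)$, and put
\[
\Delta_i=h\Bigl(\frac{N-i+1}N\Bigr)-h\Bigl(\frac{N-i}N\Bigr)>0 .
\]
Define levels $t_0,\dots,t_{2N-1}$ by $t_0=0$, $t_{2i-1}=t_{2i-2}+a_i/\Delta_i$ and $t_{2i}=t_{2i-1}+1$. Atom $i$ has mass $1/N$, home $t_{2i-2}$, and the single option $t_{2i-1}$ at cost $Na_i$. Let $R_0$ be the risk when no mass moves.

If a fraction $\theta_i$ of atom $i$ moves, then $C=\sum_ia_i\theta_i$ and
\[
R-R_0=\sum_{i=1}^N\frac{a_i}{\Delta_i}\left[h\Bigl(\frac{N-i+\theta_i}N\Bigr)-h\Bigl(\frac{N-i}N\Bigr)\right]\le\sum_{i=1}^Na_i\theta_i .
\]
The function $h$ is convex and has a kink inside each interval $[(N-i)/N,(N-i+1)/N]$. Equality therefore holds if and only if every $\theta_i$ is $0$ or $1$. With $\varepsilon^p=b$, it follows that $S_h(\varepsilon)\ge R_0+b$ if and only if some subset of the $a_i$ has sum $b$.
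\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(ii)]
Let $a_1,\dots,a_N$ be the positive integers of a \textsc{Partition} instance, and let $A=\sum_ia_i$. Define
\[
B_0=0,\qquad b_i=A+NB_{i-1},\qquad B_i=B_{i-1}+2b_i+a_i .
\]
These numbers have polynomial length, because $B_i\le(2N+1)B_{i-1}+3A$.

\emph{An auxiliary problem.} For $|v_i|\le b_i+a_i$ and $|v_i'|\le b_i$, put $E_i=\sum_{l\le i}(v_l+v_l')$, so that $|E_i|\le B_i$. Let
\[
\Phi=\sum_{i=1}^N\phi_i-|E_N|,\qquad
\phi_i=|E_{i-1}+v_i|+|E_{i-1}+v_i'|=|v_i-v_i'|\vee|E_{i-1}+E_i| .
\]
We claim that $\max\Phi\ge B_N$ if and only if $\sum_i\pm a_i=0$ for some choice of signs. Given such signs, the point $(v_i,v_i')=\pm(b_i+a_i,-b_i)$ has $E_N=0$ and $\phi_i\ge2b_i+a_i$, so $\Phi\ge B_N$.

For the converse, suppose that $\Phi\ge B_N$, and put $d_i=2b_i+a_i-|v_i-v_i'|\ge0$. If $v_i\ge v_i'$, write $v_i=b_i+a_i-x$ and $v_i'=-b_i+x'$, where $x,x'\ge0$ and $x+x'=d_i$. This and the symmetric case show that $v_i+v_i'$ is within $d_i$ of $a_i$ or of $-a_i$.

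Assume that $\phi_i>|v_i-v_i'|$ for some $i$, and take the largest such $i$. For $l>i$, we have $\phi_l=2b_l+a_l-d_l$. Moreover,
\[
|E_i|\le|E_N|+\sum_{l>i}(a_l+d_l)\le|E_N|+A+\sum_{l>i}d_l .
\]
We also have $\phi_i\le B_{i-1}+|E_i|$, and $\phi_l\le2B_{i-1}+2b_l+a_l$ for $l<i$. Adding these bounds gives
\[
\Phi-B_N\le(2i-1)B_{i-1}+A-2b_i-a_i<0,
\]
a contradiction. Hence $\phi_i=|v_i-v_i'|$ for all $i$, and $\Phi=B_N-\sum_id_i-|E_N|$. It follows that every $d_i$ vanishes and $0=E_N=\sum_i\pm a_i$. This proves the claim.

\emph{The menu instance.} Take the levels $0,1,\dots,2N+1$ and put $Z=2B_N(2N+3)$. At each level, place an atom of mass $2B_N/Z$ that has no options. For each $i$, add two further atoms:
\begin{itemize}
\item one of mass $2(b_i+a_i)/Z$, with home $i-1$ and option $2N+1-i$;
\item one of mass $2b_i/Z$, with home $i$ and option $2N+2-i$.
\end{itemize}
The total mass is one. Write the masses moved from these two atoms as $(b_i+a_i+v_i)/Z$ and $(b_i+v_i')/Z$. Plans then correspond exactly to the feasible points of the auxiliary problem.

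Let $z_j^0$ be the value of $z_j$ at $v=v'=0$. A move contributes to $z_j$ if its home is below $j$ and its option is at least $j$. Thus $z_j=z_j^0+e_j/Z$, where
\[
e_i=E_{i-1}+v_i,\qquad e_{N+1}=E_N,\qquad e_{2N+2-i}=E_{i-1}+v_i',\qquad1\le i\le N .
\]
We have $|e_j|\le B_N$, whereas $z_j^0-z_{j+1}^0\ge2B_N/Z$. Hence $z_j$ never reaches $z_l^0$ for $l\ne j$.

Put $\kappa_{N+1}=-1$ and $\kappa_j=1$ for all other $j$, and define
\[
h(u)=(2N+2)u+\sum_{j=1}^{2N+1}\kappa_j\bigl(|u-z_j^0|-z_j^0\bigr).
\]
This function is increasing, vanishes at $0$, and is convex on each side of $z_{N+1}^0$. Thus $h\in\HH_{2,0}$. For every plan,
\[
h(z_j)=h(z_j^0)+\frac{\gamma_je_j+\kappa_j|e_j|}Z,\qquad
\gamma_j=2N+2+\sum_{l\ne j}\kappa_l\operatorname{sgn}(z_j^0-z_l^0)>0 .
\]
Give an option $j'$ with home $j$ the cost $\gamma_{j+1}+\dots+\gamma_{j'}$. Then $C$ equals $\sum_j\gamma_je_j/Z$ plus a constant, so $R-C$ equals $\Phi/Z$ plus a computable constant. By the claim, the value $\Pi_h(1)$ decides the \textsc{Partition} instance.
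\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(iii)]
Take an instance of \textsc{Exact Cover by 3-Sets} with $n=3N$ elements and $m\ge1$ triples. Each element is an atom of mass $1/n$ with home $t_0=0$. The three elements of triple $j$ have the option $t_j=j+1$ at cost $j$. Let $\psi(u)$ be the distance from $u$ to $N^{-1}\mathbb Z$, and let $h(u)=u-\psi(u)$. This function is increasing and $2$-Lipschitz, with $h(1)=1$. For every plan,
\[
R-C=z_1-\sum_{j=1}^m(t_j-t_{j-1})\psi(z_j).
\]
An exact cover gives the value $1$.

Conversely, suppose that $R-C\ge1-\zeta$, where $\zeta=1/(4n(m+1))$. Then at most $\zeta$ of the mass stays at home, and $\psi(z_j)\le\zeta$ for all $j$. The mass at $t_j$, $j\ge1$, is at most $1/N$ and lies within $2\zeta$ of $N^{-1}\mathbb Z$. It is thus either at most $2\zeta$, or at least $1/N-2\zeta$. In the second case, call triple $j$ full.

Each element of a full triple sends it a mass of at least $1/n-2\zeta>1/(2n)$, so the full triples are disjoint. An element in no full triple would have total mass at most $(2m+1)\zeta<1/n$, which is impossible. Hence the full triples form an exact cover.

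Now apply Lemma~\ref{lem:line} with error at most $\zeta/4$. An approximation of the resulting value within $\zeta/4$ decides the covering problem, and both $M=m+1$ and $1/\zeta$ are polynomially bounded.
\end{proof}

\subsection{Proof for Section~\ref{sec:app}}

\begin{proof}[Proof of Proposition~\ref{prop:app}]
Let $H$ be the H\"older constant of $h$. Take integers $L\ge\max_l\|a_l\|$ and $M_0\ge\max_i|\ell(x_i)|$, as small as possible. Since $\ell$ is $L$-Lipschitz, Markov's inequality gives $Q(|\ell|\ge M_0+z)\le L^pT(Q)z^{-p}$ for $z>0$.

Write $\Psi(Q)=\rho_h(Q)-\lambda T(Q)$, and let $\Psi_Z$ be the same objective for the loss clipped to $[-M_0-Z,M_0+Z]$. Integrating the tail bound gives
\begin{equation}\label{eq:tail}
|\Psi(Q)-\Psi_Z(Q)|\le A(Z)T(Q)^\gamma\le A(Z)(1+T(Q)),\qquad A(Z)=\frac{2HL^{p\gamma}}{p\gamma-1}Z^{1-p\gamma}.
\end{equation}
The same bound holds with $\Psi$ replaced by $\Psi_{Z'}$ for any $Z'\ge Z$.

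Choose $Z_0$ with $A(Z_0)\le1\wedge(\lambda/2)$. For $Z\ge Z_0$, both $\Psi(Q)$ and $\Psi_Z(Q)$ are at most $2H(M_0+Z_0)+1-\lambda T(Q)/2$, and both are at least $-2HM_0$ at $Q=P_0$. Thus $\Pi_h(\lambda)$ is finite. Moreover, every model that is within $1$ of optimal for either objective satisfies
\[
T(Q)\le\bar T:=\frac2\lambda\,(4HM_0+2HZ_0+2).
\]
Choose an integer $Z\ge Z_0$ with $A(Z)(1+\bar T)\le\delta/4$. Since $p\gamma>1$, it can be taken polynomial in $L$, $M_0$, $1/\lambda$ and $1/\delta$. By \eqref{eq:tail}, the two optimal values differ by at most $\delta/4$, and a model that is $\delta/2$-optimal for $\Psi_Z$ is $\delta$-optimal for $\Psi$.

Finally, apply Theorem~\ref{thm:approx} with accuracy $\delta/2$ to the clipped loss, translated to be nonnegative. Its lowest superlevel set is $\R^d$, and the others are superlevel sets of $\ell$. Projections onto the half-spaces in \eqref{eq:pacost} are rational points, so the oracle runs in polynomial time.
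\end{proof}

\end{document}
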